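# Conjugate penalties in the selection of subject-level effects in additive mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the selection of subject-level covariates in Gaussian additive mixed models by a conditional information criterion: the conditional deviance plus $\kappa$ times the effective degrees of freedom. The variance components are re-estimated by maximum likelihood for every candidate. It is shown that for $\kappa>1$ the criterion then acts like a marginal criterion with the conjugate penalty $\kappa/(\kappa-1)$, so that a heavier penalty favors larger models. In the balanced random intercept model this is an exact identity for all fits with positive intercept variance. The conditional AIC becomes Rice's criterion for the subject means, and $\kappa\to\infty$ gives the adjusted $R^2$. An asymptotic version is proved for unbalanced, nested and crossed designs with bounded covariance matrices and a fixed number of randomly sampled subject-level covariates. Under regularity conditions, two consequences follow for the conditional BIC when some covariates are irrelevant. First, subset selection with $m$ basis functions per component is consistent if and only if $m/(\log n)^2\to\infty$. Second, if $m\to\infty$, the adaptive group lasso tuned by this criterion retains an irrelevant component with probability tending to one, for all weights that admit the relevant components and at least one irrelevant one.

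**AMS 2000 subject classifications:** Primary 62G08; secondary 62J07.

**Keywords and phrases:** Adaptive group lasso, additive mixed model, conditional information criterion, degrees of freedom, inconsistency.

## 1. Introduction

This paper studies how a conditional information criterion treats covariates that are constant within subjects, such as the baseline measurements of a longitudinal study. Suppose that $n$ responses are collected from $N$ subjects, and that subject $i$ has covariates $x_i=(x_{i1},\ldots,x_{iP})$. Let $Z_1$ be the $n\times N$ incidence matrix of the subjects. The model is

$$Y=\mu\mathbf 1+Z_1\big(f(x_1),\ldots,f(x_N)\big)'+Zu+\epsilon,\qquad f(x_i)=\sum_{p=1}^Pf_p(x_{ip}).\tag{1}$$

The random effects $u$ and errors $\epsilon$ are independent centered normal vectors, and $u$ includes a random intercept for each subject. We write

$$\mathrm{Cov}(Zu+\epsilon)=V(\psi)=\sum_{j=0}^J\psi_jK_j,\qquad K_0=I,\quad K_1=Z_1Z_1'.\tag{2}$$

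Here $\psi_0=\sigma^2$ is the error variance and $\psi_1$ is the intercept variance. The known symmetric matrices $K_2,\ldots,K_J$ may describe random slopes, their covariances, and further nested or crossed factors.

Lai, Huang and Lee (2012) fit additive mixed models by the adaptive group lasso. They choose the tuning parameters by minimizing

$$C_\kappa=n\log\hat\sigma^2+\frac{\|Y-\hat Y\|^2}{\hat\sigma^2}+\kappa\,(\mathrm{df}_\beta+\mathrm{df}_u)\tag{3}$$

with $\kappa=\log n$. The fitted vector $\hat Y$ includes the predicted random effects, and $\mathrm{df}_\beta$ and $\mathrm{df}_u$ are the degrees of freedom of the fixed and random parts. We call this the conditional BIC. Their consistency theorem takes the relative covariance of $u$ as known, and a corollary replaces it by a consistent estimate. Their algorithm, however, produces a new estimate for every candidate fit. We ask what penalty such a criterion actually imposes on a subject-level covariate.

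The answer is the Hölder conjugate

$$\kappa^*=\frac{\kappa}{\kappa-1}.$$

The mechanism starts from a familiar fact: a subject-level covariate lowers the estimated intercept variance and so increases shrinkage (Gelman and Hill, 2007, Chapter 12). Suppose that it improves the marginal deviance by $D$ at the cost of $m$ parameters. Up to a common positive factor, the conditional deviance then *rises* by about $D$, and the total degrees of freedom change by about $m-D$. Hence (3) changes in proportion to

$$D+\kappa(m-D)=(\kappa-1)(\kappa^*m-D).$$

The value $\kappa=2$ is self-conjugate, while the conjugate of $\log n$ tends to one.

With $\kappa=2$ and unpenalized fits, (3) is the large-sample form of the conditional AIC of Vaida and Blanchard (2005), based on the degrees of freedom of Hodges and Sargent (2001). Müller, Scealy and Welsh (2013) and Säfken *et al.* (2021) review this literature. The closest earlier result is that of Greven and Kneib (2010). They show that, when a model with one random effects variance is compared with a linear model, the plug-in conditional AIC prefers the former whenever the variance estimate is positive. They and Liang, Wu and Zou (2008) also derive corrections to the degrees of freedom. Chang, Huang and Ing (2023) give sufficient conditions for consistency and loss efficiency of a conditional criterion with two tuning parameters. Level-specific penalties for the marginal BIC are derived by Delattre, Lavielle and Poursat (2014). To our knowledge, the conjugate penalty and the resulting upper limits on $\kappa$ have not been noted before.

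Section 2 defines the fits and their degrees of freedom. Section 3 gives exact results for the balanced random intercept model, and Section 4 gives asymptotic results for general designs. Section 5 contains a numerical illustration. All proofs are in the appendix.

## 2. Spline fits and their degrees of freedom

### 2.1. Parameter estimation

Each $f_p$ is expanded in $m$ basis functions. Let $\phi_i\in\mathbb R^{Pm}$ collect their values for subject $i$, and let $\Phi$ have rows $\phi_i'$. Put

$$\Pi=I-\mathbf 1\mathbf 1'/n,\qquad X=N^{-1/2}\Pi Z_1\Phi.$$

As in Lai *et al.* (2012), $\mu$ is estimated by the average response. For $\beta=(\beta_1',\ldots,\beta_P')'$, the marginal residual and the marginal deviance are

$$r(\beta)=\Pi Y-X\beta,\qquad L(\beta,\psi)=\log|V(\psi)|+r(\beta)'V(\psi)^{-1}r(\beta).$$

Let $\lambda>0$ and $w\in[0,\infty]^P$. A *fit* is a pair $(\hat\beta,\hat\psi)$ in which each member minimizes

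$$\tfrac12L(\beta,\psi)+\lambda\sum_{p=1}^Pw_p\|\beta_p\|\tag{4}$$

given the other, with $\psi$ ranging over a parameter set $\Psi$. An infinite weight forces $\beta_p=0$. If there are several fits, any one may be used. The active set is $\hat A=\{p:\hat\beta_p\ne0\}$.

The ordinary group lasso has $w_p=1$. The adaptive version of Lai *et al.* (2012) uses an initial estimate $\tilde\beta$ and a second tuning parameter $\nu>0$:

$$w_p=(\|\tilde\beta_p\|^{-1}-\nu)_+,\qquad\text{with }w_p=\infty\text{ if }\tilde\beta_p=0.\tag{5}$$

The *unpenalized fit* of a set $A$ has $w_p=0$ on $A$ and $w_p=\infty$ elsewhere.

### 2.2. Degrees of freedom

Write $\hat V=V(\hat\psi)$ and $\hat\sigma^2=\hat\psi_0$. For $p\in\hat A$ let $t_p=\lambda w_p/\|\hat\beta_p\|$, and let $E$ be block diagonal with blocks $t_p(I-\hat\beta_p\hat\beta_p'/\|\hat\beta_p\|^2)$. Let $H$ be $(X_{\hat A}'\hat V^{-1}X_{\hat A}+E)^{-1}$, padded with zeros outside $\hat A$. Following Lai *et al.* (2012), we differentiate the optimality conditions with $\hat V$ and $w$ held fixed. This gives

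$$S=\frac{\mathbf 1\mathbf 1'}n+XHX'\hat V^{-1}\Pi,\qquad \mathrm{df}_\beta=\mathrm{tr}\,S,\qquad \mathrm{df}_u=\mathrm{tr}\{(I-\hat\sigma^2\hat V^{-1})(I-S)\}.\tag{6}$$

For the unpenalized fit of $A$, $\mathrm{df}_\beta=1+|A|m$.

We call a fit *selected* if its value of $C_\kappa$ is within $1/n$ of the infimum over $\lambda>0$ with the same weights. The tolerance only ensures existence. A fit chosen in this way jointly over $(\lambda,\nu)$ is also selected for its own weights.

## 3. The balanced random intercept model

In this section $J=1$, every subject has $k\ge2$ responses, and $\Psi=(0,\infty)\times[0,\infty)$. Let $s^2$ be the within-subject mean square. For a given fit let $\mathrm{RSS}=\sum_{i=1}^N\bar r_i^2$, where $\bar r_i$ is the average of $r(\hat\beta)$ over subject $i$.

**Theorem 1.** *Let $\kappa>1$.*

1. *Every fit with $\hat\psi_1>0$ satisfies*
$$C_\kappa=n\log s^2+n+(\kappa-1)N-(\kappa-1)\frac{Ns^2}{k}\cdot\frac{N-\kappa^*\mathrm{df}_\beta}{\mathrm{RSS}}.\tag{7}$$
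2. *Let $1<\kappa_1<\kappa_2$, and take any collection of such fits that contains one with $\mathrm{df}_\beta<N/\kappa_1^*$. Then $\mathrm{df}_\beta$ is at least as large at any minimizer of $C_{\kappa_2}$ as at any minimizer of $C_{\kappa_1}$.*

Among fits with $\kappa^*\mathrm{df}_\beta<N$, the criterion therefore minimizes

$$\frac{\mathrm{RSS}}{1-\kappa^*\mathrm{df}_\beta/N}.$$

For $\kappa=2$ this is the criterion of Rice (1984), applied to the subject means. In the limit $\kappa\to\infty$ it maximizes their adjusted $R^2$. In the setting of part 2, once $n\ge8$, the conditional BIC never chooses fewer fixed effects degrees of freedom than the conditional AIC.

**Corollary 1.** *Let $\kappa>1$. Consider two nested unpenalized fits with $\hat\psi_1>0$ and with $\mathrm{df}_\beta$ equal to $d$ and $d+m$, where $\kappa^*(d+m)<N$. The larger fit has the smaller $C_\kappa$ if and only if the usual $F$ statistic for the subject means exceeds*
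$$\kappa^*\,\frac{N-d-m}{N-\kappa^*(d+m)}.$$

One might try to compensate by taking $\kappa$ close to one. This fails when there are also candidates that vary within subjects.

**Corollary 2.** *Let $f=0$, let $k$ and the positive variances be fixed, and let $N\to\infty$. Compare the maximum likelihood fits of the true model and of two models that each add one linear term. The first term is a nonconstant subject-level covariate, and the second is a nonzero covariate that sums to zero within each subject. For every sequence $\kappa\ge0$,*
$$\limsup\Pr(\text{the true model minimizes }C_\kappa)\le\Pr(\chi_1^2\le2)\approx0.843.$$

Re-estimation is the cause of the conjugate penalty. If all fits are evaluated at $\hat\sigma^2=s^2$ and one common value of $\psi_1$, then $C_\kappa$ is an increasing affine function of $\mathrm{RSS}/(\psi_1+s^2/k)+\kappa\,\mathrm{df}_\beta$, as intended. Restricted maximum likelihood does not restore the intended penalty. For unpenalized fits with $\hat\psi_1>0$, it makes $C_\kappa$ equivalent to the generalized cross-validation score $\mathrm{RSS}/(N-\mathrm{df}_\beta)^2$ for every $\kappa>1$. Both statements are verified in Appendix A.

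## 4. Theoretical results for general designs

### 4.1. The conjugate penalty

Let $A_T$ be the set of nonzero components and $A_0$ its complement. Let $\psi^\circ$ be the true variance parameter, and write $V=V(\psi^\circ)$ and $\sigma^2=\psi^\circ_0$. Denote by $\iota$ the unit vector in the direction of $\psi_1$. Limits are taken as $N\to\infty$, with $P$, $J$ and $A_T$ fixed, and $c,C$ denote positive constants. We use the following conditions.

**(A.1)** The $K_j$ are nonrandom and $\max_j\|K_j\|\le C$. The matrix with entries $\mathrm{tr}(K_jK_l)/N$ has smallest eigenvalue at least $c$.

**(A.2)** $\Psi$ is a fixed compact box on which $\psi_0>0$ and $V(\psi)\succeq\psi_0I$. The points $\psi^\circ+v\iota$, $0\le v\le\mathrm Ef(x_1)^2$, lie at distance at least $c$ from its complement.

**(A.3)** The $x_i$ are i.i.d. and independent of $(u,\epsilon)$. Also $\mathrm Ef(x_i)=0$, $\mathrm E\phi_i=0$ and $\|\phi_i\|^2\le Cm$, and the eigenvalues of $\Sigma=\mathrm E\phi_i\phi_i'$ lie in $[c,C]$.

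**(A.4)** $f(x_i)=N^{-1/2}\phi_i'\beta^\circ+\delta_i$, where $\beta_p^\circ=0$ on $A_0$, $\|\beta_p^\circ\|^2\ge cN$ on $A_T$, $\mathrm E\delta_i^2\le Cm/N$, and
$$\rho:=\frac m{\sqrt N}+\sqrt{\frac Nm}\,\|\mathrm E(\phi_i\delta_i)\|\to0.$$

**(A.5)** $\kappa=\kappa_N\ge1+c$.

The norm bound in (A.1) corresponds to the bounded covariance condition of Lai *et al.* (2012). No balance or block structure is required. The condition $\mathrm E\phi_i=0$ is no restriction, because $X$ is centered.

Condition (A.3) holds for B-splines with quasi-uniform knots when the joint density of $x_i$ on $[0,1]^P$ is bounded above and away from zero (see de Boor, 2001, for the spline bounds). One takes $m+1$ B-splines, multiplies them by $\sqrt m$, centers them, and uses orthonormal coordinates for the coefficient vectors that sum to zero.

For (A.4), suppose that $m^2/N\to0$ and that the $L_2$ projection of $f$ on the relevant splines has error $O(m^{-\alpha})$. It then suffices that $m^{2\alpha+1}/N\to\infty$. If the irrelevant covariates are independent of the relevant ones, then $\mathrm E(\phi_i\delta_i)=0$, and the usual choice $m\asymp N^{1/(2\alpha+1)}$ is allowed too. Linear mixed models with bounded covariates are covered by taking $m$ fixed and $\delta_i=0$.

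Define

$$\gamma=\frac{\mathrm{tr}(V^{-1}K_1)}N,\qquad\Gamma=\gamma\Sigma,\qquad\omega=\sigma^2\,\frac{\mathrm{tr}(V^{-2}K_1)}{\mathrm{tr}(V^{-1}K_1)}\in[c,1].$$

Let $\mathrm{Loss}=(\hat\beta-\beta^\circ)'\Gamma(\hat\beta-\beta^\circ)$. This is $N\gamma$ times the squared $L_2$ distance between the centered splines with coefficients $\hat\beta$ and $\beta^\circ$.

**Theorem 2.** *Assume (A.1)–(A.5) and $m\to\infty$.*

1. *Uniformly over weights that are finite on $A_T$, selected fits satisfy $\|\hat\beta-\beta^\circ\|=O_p(\sqrt m)$.*
2. *There are random variables $c_N$ and $L_N$, not depending on the fit, with the following property. For each fixed $\Lambda$, uniformly over all $\lambda$, $w$ and fits with $\|\hat\beta-\beta^\circ\|\le\Lambda\sqrt m$,*

$$C_\kappa=c_N+\omega(\kappa-1)\{L(\hat\beta,\hat\psi)-L_N+\kappa^*\mathrm{df}_\beta\}+o_p(\kappa m),\tag{8}$$

$$C_\kappa=c_N+\omega\{(\kappa-1)\,\mathrm{Loss}-(\kappa-2)\,\mathrm{df}_\beta\}+o_p(\kappa m).\tag{9}$$

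The design enters the multiplier $\omega$ in (8), but not the penalty $\kappa^*$. By (9), the part of $\kappa$ in excess of two acts as a reward for degrees of freedom. Since the statements are uniform in $w$, the weights may depend on the data in any way.

### 4.2. Subset selection

The conjugate of $\log n$ approaches one, which is the minimal penalty of Birgé and Massart (2007) for small families of projections. The first-order terms then nearly cancel, and the outcome depends on fluctuations of order $\sqrt m$.

**Theorem 3.** *Assume (A.1)–(A.5) and $\rho\sqrt m\to0$, with $m$ fixed or growing. Let $A\supseteq A_T$ and $p\notin A$. The probability that $C_\kappa$ is smaller for the unpenalized fit of $A\cup\{p\}$ than for that of $A$ is*

$$\Pr\big(\chi_m^2+2\eta\,\chi_m\zeta>\kappa^*m\big)+o(1).\tag{10}$$

*Here $\zeta\sim N(0,1)$ is independent of $\chi_m^2$, $\chi_m=(\chi_m^2)^{1/2}$, and $\eta$ is the bounded nonrandom sequence defined in (14). If $A_0\ne\emptyset$, minimizing $C_\kappa$ over all unpenalized fits recovers $A_T$ with probability tending to one if and only if*
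$$\kappa=o(\sqrt m).$$

Consistency thus requires the penalty to be small enough. For the conditional BIC the condition is $m/(\log n)^2\to\infty$. In particular, it is inconsistent for linear subject-level terms in every design covered by the theorem.

### 4.3. Adaptive group lasso

When the candidates are shrunken fits, a large $m$ no longer helps.

**Theorem 4.** *Assume (A.1)–(A.4), $m\to\infty$, $A_0\ne\emptyset$ and $\kappa\ge2+c$. With probability tending to one, the following holds simultaneously for all weights: if $\{p:w_p<\infty\}\supsetneq A_T$, then every selected fit has $\hat A\supsetneq A_T$.*

*In particular, let $\tilde\beta$ be the ordinary group lasso tuned by $C_\kappa$, and let $(\lambda,\nu)$ in (4) and (5) be tuned by $C_\kappa$. Then $\Pr(\hat A\supsetneq A_T)\to1$.*

With $\kappa=\log n$, the second statement describes the fixed effects steps of the procedure of Lai *et al.* (2012). Lemma 3 below shows that the variance estimates of all competitive fits are $\sqrt N$-consistent. Their consistency result therefore does not extend to fit-specific variance estimates when the covariates are at the subject level. In their simulations the covariates vary within subjects, so this situation does not arise.

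For orthonormal bases the selected estimate can be identified.

**Corollary 3.** *Assume (A.1)–(A.5), $m\to\infty$ and $\Sigma=I$. Let $\tilde\beta$ be the unpenalized fit of the full model, and let $(\lambda,\nu)$ be tuned jointly by $C_\kappa$. Then for every $p\in A_0$,*
$$\big\|\hat\beta_p-(1-\kappa^*/2)_+\,\tilde\beta_p\big\|=o_p(\|\tilde\beta_p\|).$$

In this setting the transition is exactly at $\kappa=2$. The conditional AIC removes all but a vanishing fraction of each irrelevant component. The conditional BIC keeps every irrelevant component, at asymptotically half its unpenalized size.

These conclusions persist when the number of responses per subject grows.

**Corollary 4.** *In the balanced model of Section 3, let the two variances be fixed and positive, and let $k=k_N\ge2$ be arbitrary. Then Theorem 3 (with $\eta=0$), Theorem 4 and Corollary 3 hold without (A.1) and (A.2).*

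## 5. Numerical illustration

Take the balanced model with $f=0$ and one irrelevant component with $m=2$. The ratio of the two residual sums of squares has a $\mathrm{Beta}((N-3)/2,1)$ distribution. The event in Corollary 1 therefore has probability

$$\Big(\frac{N-3\kappa^*}{N-\kappa^*}\Big)^{(N-3)/2}.$$

The corresponding value for the marginal BIC with penalty $\log n$ is $n^{-(N-3)/N}$. Table 1 evaluates these formulas. They differ from the selection probabilities by at most the probability of a zero variance estimate. That probability is negligible for the ratio $\psi_1/\psi_0=9$ used in Model 2 of Lai *et al.* (2012).

**Table 1.** *Probability of including an irrelevant subject-level component ($k=16$, $m=2$)*

| $N$ | $n$ | conditional AIC | conditional BIC | marginal BIC |
|---|---|---|---|---|
| 32 | 512 | 0.126 | 0.311 | 0.0035 |
| 128 | 2048 | 0.133 | 0.318 | 0.0006 |
| 1024 | 16384 | 0.135 | 0.328 | 0.0001 |
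| $\infty$ | $\infty$ | $e^{-2}\approx0.135$ | $e^{-1}\approx0.368$ | 0 |

## 6. Summary

We have shown that re-estimating the variance components turns the penalty $\kappa$ of a conditional criterion into $\kappa/(\kappa-1)$ for subject-level covariates. Under the conditions of Section 4, subset selection is consistent exactly when $\kappa=o(\sqrt m)$. With a growing basis, the two-stage adaptive group lasso overfits for every $\kappa\ge2+c$. In the balanced model, evaluating all candidates at one common variance estimate restores the intended penalty.

Apart from Corollary 2, all candidates here are at the subject level. We have not treated a growing number of covariates, or unbalanced designs with unbounded numbers of responses per subject.

## Appendix A: Derivation of the results in Section 3

The best linear predictor of $u$ gives $Y-\hat Y=\hat\sigma^2\hat V^{-1}r$, where $r=r(\hat\beta)$. With (6), this yields for any design

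$$C_\kappa=n\log\hat\sigma^2+\hat\sigma^2r'\hat V^{-2}r+\kappa\{n-\hat\sigma^2\mathrm{tr}\,\hat V^{-1}+\hat\sigma^2\mathrm{tr}(\hat V^{-1}S)\}.\tag{11}$$

In the balanced model, $V(\psi)$ has eigenvalue $\xi=\psi_0+k\psi_1$ on the column space of $Z_1$ and eigenvalue $\psi_0$ on its orthogonal complement. The components of $r$ in these spaces have squared norms $k\,\mathrm{RSS}$ and $(n-N)s^2$. The range of $S$ lies in the first space, so $\hat V^{-1}S=S/\hat\xi$. Whenever $\hat\sigma^2=s^2$, (11) becomes

$$C_\kappa=n\log s^2+n+(\kappa-1)N+\frac{s^2}{\hat\xi}\Big\{\frac{k\,\mathrm{RSS}}{\hat\xi}-\kappa(N-\mathrm{df}_\beta)\Big\}.\tag{12}$$

The two statements at the end of Section 3 follow by holding $\hat\xi$ fixed, and by inserting the restricted likelihood estimate $\hat\xi=k\,\mathrm{RSS}/(N-\mathrm{df}_\beta)$.

*Proof of Theorem 1 and Corollary 1.* We have
$$L=(n-N)(\log\psi_0+s^2/\psi_0)+N\log\xi+k\,\mathrm{RSS}/\xi.$$
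If $\hat\psi_1>0$, the minimizer is stationary, so $\hat\sigma^2=s^2$ and $\hat\xi=k\,\mathrm{RSS}/N$. Substitution in (12) gives (7).

For part 2, let $(d_l,\mathrm{RSS}_l)$ be the values of $(\mathrm{df}_\beta,\mathrm{RSS})$ at a minimizer of $C_{\kappa_l}$. The assumption gives $N-\kappa_1^*d_1>0$, and $\kappa_2^*<\kappa_1^*$. If $d_2<d_1$, all factors below are positive, and optimality gives
$$\frac{N-\kappa_1^*d_1}{N-\kappa_1^*d_2}\ge\frac{\mathrm{RSS}_1}{\mathrm{RSS}_2}\ge\frac{N-\kappa_2^*d_1}{N-\kappa_2^*d_2}.$$
Cross-multiplying the outer terms gives $N(\kappa_1^*-\kappa_2^*)(d_2-d_1)\ge0$, a contradiction.

In Corollary 1, (7) shows that the larger fit is preferred exactly when
$$\frac{\mathrm{RSS}_{\rm small}-\mathrm{RSS}_{\rm large}}{\mathrm{RSS}_{\rm large}}>\frac{\kappa^*m}{N-\kappa^*(d+m)}.$$
Multiplying by $(N-d-m)/m$ gives the claim. □

*Proof of Corollary 2.* With probability tending to one, all three fits have $\hat\psi_1>0$. If $\kappa\ge2$, Corollary 1 shows that the subject-level term is preferred to the true model whenever an $F_{1,N-2}$ variable exceeds $2(N-2)/(N-4)$.

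Let $\kappa\le2$. Adding the within-subject term leaves $\mathrm{RSS}$ and $\hat\xi$ unchanged. By (11), its criterion value is $\kappa$ plus the expression (12) for the true model, with $s^2$ replaced by a smaller value $s_1^2$. The derivative of that expression in $\log s^2$ is
$$n-(s^2/\hat\xi)\{(\kappa-1)N-\kappa\}\ge n-N.$$
So the criterion changes by at most $2-(n-N)\log(s^2/s_1^2)$, and $(n-N)\log(s^2/s_1^2)$ converges in distribution to $\chi_1^2$. □

## Appendix B: Lemmas

Assume (A.1)–(A.5). Matrix errors are measured in operator norm. Inequalities are asserted on events of probability tending to one. These events and all $O_p$ and $o_p$ terms are uniform over the fits under discussion. A fit is *local* if $b=\hat\beta-\beta^\circ$ satisfies $\|b\|\le\Lambda\sqrt m$, for an arbitrary fixed $\Lambda$. Statements about local fits thus also apply to families with $\|b\|=O_p(\sqrt m)$.

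Put $e_0=Zu+\epsilon$, $\delta=(\delta_1,\ldots,\delta_N)'$ and $e=r(\beta^\circ)=\Pi(e_0+Z_1\delta)$, so that $r=e-Xb$. Define

$$\tau(M)=\frac{\mathrm{tr}(MK_1)}N,\qquad M_j(\psi)=V(\psi)^{-1}K_jV(\psi)^{-1},\qquad\mathcal I_{jl}(\psi)=\frac{\mathrm{tr}\{M_j(\psi)K_l\}}N.$$

By (A.1) and (A.2), $N\le n\le CN$, and the eigenvalues of $V(\psi)$ and $\mathcal I(\psi)$ lie in $[c,C]$ on $\Psi$. Note that $\tau(M_j)=\mathcal I_{j1}$.

**Lemma 1.** *Let $M=M(\psi)$ be a nonrandom smooth $n\times n$ matrix function. Suppose that it and each of its partial derivatives are bounded in norm, uniformly in $\psi\in\Psi$ and $N$. Then, uniformly in $\psi$,*

1. $X'MX=\tau(M)\Sigma+O_p(\rho)$;
2. $e'Me=\mathrm{tr}(MV)+O_p(\sqrt N)$;
3. $X'Me_0=O_p(\sqrt m)$ *and* $X'M(e-e_0)=O_p(\rho\sqrt m)$.

*Proof.* Applying the fundamental theorem of calculus in each coordinate gives, for a smooth function $F$ on $\Psi$ with values in a Euclidean space,
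$$\sup_\Psi\|F\|^2\le C\sum_{a\in\{0,1\}^{J+1}}\int_\Psi\|\partial^aF\|^2.$$
All quantities in the lemma are linear in $M$. It is therefore enough to bound second moments at each $\psi$, using the Frobenius norm for matrices.

Let $Q$ be a nonrandom $N\times N$ matrix, and let $y_i$ be either $\phi_i$ or $\delta_i$. In the sum below, the centered diagonal terms and the terms belonging to different unordered pairs $\{i,l\}$ are mutually orthogonal. Hence

$$\mathrm E\Big\|\sum_{i,l}Q_{il}\phi_iy_l'-\mathrm{tr}(Q)\,\mathrm E(\phi_1y_1')\Big\|_F^2\le Cm\,\mathrm E\|y_1\|^2\,\|Q\|_F^2.\tag{13}$$

Take $Q=Z_1'\Pi M\Pi Z_1$, for which $\|Q\|_F^2\le CN$ and $\mathrm{tr}\,Q=N\tau(M)+O(1)$. The choice $y_i=\phi_i$ gives part 1.

For part 2, the Gaussian form $e_0'\Pi M\Pi e_0$ has mean $\mathrm{tr}(MV)+O(1)$ and variance $O(N)$. The cross terms have second moment $O(\mathrm E\|\delta\|^2)=O(m)$. The remaining term is bounded for all $\psi$ by $C\|\delta\|^2=O_p(m)$, and $m=o(\sqrt N)$.

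For part 3, $\mathrm E\|X'Me_0\|^2\le C\,\mathrm E\|X\|_F^2\le Cm$. With $\bar e_0=\mathbf 1'e_0/n$, we have
$$X'M(e-e_0)=N^{-1/2}\Phi'Q\delta-\bar e_0X'M\mathbf 1.$$
By (13), the first term has second moment at most $CN\|\mathrm E(\phi_1\delta_1)\|^2+Cm^2/N$. By independence, the second has second moment at most $Cm/N$. Both bounds are $O(\rho^2m)$. □

Write $\hat\Gamma=X'\hat V^{-1}X$ and $\hat U=X'\hat V^{-1}e$. By Lemma 1, $\hat\Gamma$ has eigenvalues in $[c,C]$ and $\hat U=O_p(\sqrt m)$, for all fits. For symmetric $M$ define
$$\Delta(M)=r'Mr-e'Me=b'X'MXb-2b'X'Me.$$
Let $\tilde\psi$ minimize $L(\beta^\circ,\cdot)$ on $\Psi$, and put $L_N=L(\beta^\circ,\tilde\psi)$.

**Lemma 2.** *We have $\tilde\psi=\psi^\circ+O_p(N^{-1/2})$. For all fits, $\hat\psi$ is interior to $\Psi$, and*
$$\begin{aligned}N(\hat\psi-\tilde\psi)&=\{\mathcal I(\hat\psi)^{-1}+O_p(N^{-1/2})\}\,\big(\Delta(M_j(\hat\psi))\big)_{j=0}^J\\&=(b'\Sigma b)\,\iota+O_p(\rho\|b\|^2+\sqrt m\,\|b\|).\end{aligned}$$

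*Proof.* Comparing (4) at $\hat\beta$ and at $0$ gives
$$b'\hat\Gamma b-2\hat U'b\le\beta^{\circ\prime}\hat\Gamma\beta^\circ+2\hat U'\beta^\circ.$$
Since $\hat\Gamma=\tau(\hat V^{-1})\Sigma+O_p(\rho)$, it follows that $v:=b'\Sigma b/N\le\mathrm Ef(x_1)^2+o_p(1)$. By (A.2), $\psi^v=\psi^\circ+v\iota$ stays inside $\Psi$ and away from its boundary. By Lemma 1, uniformly in $\psi$,
$$L(\hat\beta,\psi)=\log|V(\psi)|+\mathrm{tr}\{V(\psi)^{-1}V(\psi^v)\}+o_p(N).$$
Let $\ell_i\in[c,C]$ be the eigenvalues of $V(\psi)^{-1}V(\psi^v)$. The leading terms exceed their value at $\psi^v$ by
$$\sum_i(\ell_i-1-\log\ell_i)\ge c\|V(\psi)-V(\psi^v)\|_F^2\ge cN\|\psi-\psi^v\|^2.$$
Thus $\hat\psi=\psi^v+o_p(1)$, which is interior. The same argument with $b=0$ shows that $\tilde\psi$ is interior.

The likelihood equations are therefore
$$r'M_j(\hat\psi)r=\mathrm{tr}\{M_j(\hat\psi)V(\hat\psi)\},\qquad e'M_j(\tilde\psi)e=\mathrm{tr}\{M_j(\tilde\psi)V(\tilde\psi)\}.$$
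The second set and Lemma 1 give $N\mathcal I(\tilde\psi)(\tilde\psi-\psi^\circ)=O_p(\sqrt N)$.

Next, $F_j(\psi)=e'M_j(\psi)e-\mathrm{tr}\{M_j(\psi)V(\tilde\psi)\}$ vanishes at $\tilde\psi$. Its gradient is $O_p(\sqrt N)$ uniformly on $\Psi$, by Lemma 1 and the rate for $\tilde\psi$. The first set of equations now reads
$$N\{\mathcal I(\hat\psi)(\hat\psi-\tilde\psi)\}_j=\Delta(M_j(\hat\psi))+F_j(\hat\psi)-F_j(\tilde\psi).$$
The mean value theorem gives the first expansion. The second follows from
$$\Delta(M_j(\hat\psi))=\mathcal I_{j1}(\hat\psi)\,b'\Sigma b+O_p(\rho\|b\|^2+\sqrt m\,\|b\|).\qquad\square$$

Define
$$g(\psi)=n\log\psi_0-(\kappa-1)\psi_0\,\mathrm{tr}\,V(\psi)^{-1}.$$
Its first and second derivatives are $O(\kappa N)$ on $\Psi$, and
$$\partial g/\partial\psi_1=(\kappa-1)N\psi_0\,\tau(V(\psi)^{-2})\ge c\kappa N.$$
At $\psi^\circ$ this derivative equals $(\kappa-1)N\omega\gamma$. Put

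$$a=\frac{\mathcal I(\psi^\circ)^{-1}\nabla g(\psi^\circ)}{(\kappa-1)N\omega},\qquad B=\sum_{j=0}^Ja_jM_j(\psi^\circ)-V^{-1},\qquad\eta=\Big\{\frac{\tau(BVB)}\gamma\Big\}^{1/2}.\tag{14}$$

These quantities are bounded, by (A.5). The key cancellation is
$$\tau(B)=a'\mathcal I(\psi^\circ)\iota-\gamma=0.$$
It gives $X'BX=O_p(\rho)$ by Lemma 1.

Let $\Gamma_X=X'V^{-1}X=\Gamma+O_p(\rho)$. On the event that it is invertible, set
$$U=\Gamma^{1/2}\Gamma_X^{-1/2}X'V^{-1}e_0,\qquad W=X'Be_0-X'BX\,\Gamma_X^{-1}X'V^{-1}e_0.$$
Given $X$, these vectors are independent, with $U\sim N(0,\Gamma)$ and $W\sim N(0,\Omega)$, where $\Omega=X'BVBX-X'BX\Gamma_X^{-1}X'BX$. Lemma 1 gives

$$\Omega=\eta^2\Gamma+O_p(\rho),\qquad X'V^{-1}e=U+O_p(\rho\sqrt m),\qquad X'Be=W+O_p(\rho\sqrt m).\tag{15}$$

**Lemma 3.** *Let $c_N=\kappa n+g(\tilde\psi)+\kappa\sigma^2\mathbf 1'V^{-1}\mathbf 1/n-\kappa\omega$. For all fits,*

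$$c\|b\|^2-O_p(m)\le(C_\kappa-c_N)/\kappa\le C\|b\|^2+O_p(m).\tag{16}$$

*For local fits, $\hat\psi=\psi^\circ+O_p(N^{-1/2})$, $\hat\Gamma=\Gamma+O_p(\rho)$ and $\hat U=U+O_p(\rho\sqrt m)$. Moreover,*

$$L(\hat\beta,\hat\psi)-L_N=b'\Gamma b-2U'b+O_p(\rho m),\tag{17}$$

$$C_\kappa=c_N+\omega(\kappa-1)\{b'\Gamma b-2(U+W)'b+\kappa^*\mathrm{df}_\beta\}+O_p(\kappa\rho m).\tag{18}$$

*Proof.* The likelihood equation for $\psi_0$ is $r'\hat V^{-2}r=\mathrm{tr}\,\hat V^{-1}$. Hence (11) gives

$$C_\kappa=\kappa n+g(\hat\psi)+\kappa\hat\sigma^2\{\mathbf 1'\hat V^{-1}\mathbf 1/n+\mathrm{tr}(HX'\hat V^{-1}\Pi\hat V^{-1}X)\}.\tag{19}$$

The last term is $O_p(\kappa m)$, since $\|H\|\le C$. Integrate $\nabla g$ along the segment from $\tilde\psi$ to $\hat\psi$, and use the second expansion in Lemma 2. The bounds on the derivatives of $g$ then give (16).

For local fits, Lemma 2 gives $\hat\psi-\tilde\psi=O_p(m/N)$, and hence the rate for $\hat\psi$. Lemma 1, applied also to derivatives in $\psi$, gives the statements on $\hat\Gamma$ and $\hat U$, because $N^{-1/2}\le\rho$. It also shows that $\Delta(M(\psi))$ and its gradient in $\psi$ are $O_p(m)$. Replacing $\hat\psi$ or $\tilde\psi$ by $\psi^\circ$ in such a term therefore costs $O_p(\rho m)$. By (15),
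$$\Delta(V^{-1})=b'\Gamma b-2U'b+O_p(\rho m),\qquad\Delta(B)=-2W'b+O_p(\rho m).$$

The optimality of $\hat\psi$ and $\tilde\psi$ gives
$$\Delta(\hat V^{-1})\le L(\hat\beta,\hat\psi)-L_N\le\Delta(V(\tilde\psi)^{-1}),$$
which proves (17). By the first expansion in Lemma 2 and by (14),
$$\begin{aligned}g(\hat\psi)-g(\tilde\psi)&=\nabla g(\psi^\circ)'(\hat\psi-\tilde\psi)+O_p(\kappa\rho m)\\&=\omega(\kappa-1)\,\Delta(V^{-1}+B)+O_p(\kappa\rho m).\end{aligned}$$
Finally, $\hat\sigma^2X'\hat V^{-1}\Pi\hat V^{-1}X=\omega\hat\Gamma+O_p(\rho)$ and $\mathrm{df}_\beta=1+\mathrm{tr}(H\hat\Gamma)$. The last term of (19) is thus
$$\kappa\{\sigma^2\mathbf 1'V^{-1}\mathbf 1/n+\omega(\mathrm{df}_\beta-1)\}+O_p(\kappa\rho m),$$
and (18) follows. □

For a given fit let $T=\mathrm{diag}(t_pI:p\in\hat A)$ and $R=(\Gamma_{\hat A\hat A}+T)^{-1}$, both padded with zeros. Put $z=T\beta^\circ$. It lies in the nonrandom space $\mathcal E$ of vectors whose $p$th block is a multiple of $\beta_p^\circ$ for each $p$. This space has dimension at most $P$.

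For weights that are finite on $A_T$ and for $\lambda\ge0$, let $\bar b(\lambda)$ minimize
$$\tfrac12y'\Gamma y-U'y+\lambda\sum_{p:\,w_p<\infty}w_p\|\beta_p^\circ+y_p\|$$
over vectors $y$ supported on $\{p:w_p<\infty\}$. By strong convexity, $\bar b$ is continuous in $\lambda$.

**Lemma 4.** *Let $m\to\infty$. For local fits, $\hat A\supseteq A_T$, $z=O_p(\sqrt m)$, and*

1. $b=R(U-z)+o_p(\sqrt m)=\bar b(\lambda)+o_p(\sqrt m)$;
2. $\mathrm{df}_\beta=\mathrm{tr}(R\Gamma)+o_p(m)$;
3. $U'b=\mathrm{df}_\beta+o_p(m)$ *and* $W'b=o_p(m)$.

*Proof.* For large $N$, $\|\hat\beta_p\|\ge\|\beta_p^\circ\|/2$ on $A_T$. The optimality conditions are

$$\hat U_p-(\hat\Gamma b)_p=\lambda w_p\,\hat\beta_p/\|\hat\beta_p\|=t_p\hat\beta_p,\qquad p\in\hat A.\tag{20}$$

Hence $\lambda w_p=O_p(\sqrt m)$ on $\hat A$, and so $z=O_p(\sqrt m)$. Also $b=\hat R(\hat U-z)$, where $\hat R$ is defined as $R$ with $\hat\Gamma$ in place of $\Gamma$. Since $\|\hat R-R\|\le C\|\hat\Gamma-\Gamma\|$, the first approximation in part 1 follows. Monotonicity of the subdifferential of the penalty gives
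$$(b-\bar b)'\Gamma(b-\bar b)\le\{\hat U-U-(\hat\Gamma-\Gamma)b\}'(b-\bar b),$$
which yields the second.

The matrix $H-\hat R=H(T-E)\hat R$ has rank at most $P$, and $\|H\|,\|\hat R\|\le C$. This proves part 2.

For part 3, fix an active set and let $I_p$ be the coordinate projection on one of its blocks. The identity $t_pRI_p=(I-R\Gamma)I_p$ and the bound $\|R\|\le C$ give $\|RI_p\|\le C/(1+t_p)$. Therefore
$$\|\partial R/\partial t_p\|=\|RI_pR\|\le C/(1+t_p)^2.$$
So $R$ is uniformly Lipschitz in the variables $(1+t_p)^{-1}\in(0,1]$. For each $\varepsilon>0$, the set of possible $R$ thus has a nonrandom $\varepsilon$-net whose size is bounded in $N$.

At each net point, $U'RU-\mathrm{tr}(R\Gamma)$ and $W'RU$ are $O_p(\sqrt m)$, and the projections of $RU$ and $RW$ on $\mathcal E$ are $O_p(1)$. Passing from a net point to a general $R$ costs $\varepsilon O_p(m)$. Since $\varepsilon$ is arbitrary,
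$$U'R(U-z)=\mathrm{tr}(R\Gamma)+o_p(m),\qquad W'R(U-z)=o_p(m).$$
Parts 1 and 2 complete the proof. □

## Appendix C: Proofs of the results in Section 4

*Proof of Theorem 2.* Let $w$ be finite on $A_T$. Comparing (4) at $\hat\beta$ and at $\beta^\circ$ gives
$$\tfrac12b'\hat\Gamma b-\hat U'b\le\lambda\sum_{p\in A_T}w_p\|b_p\|,$$
so that

$$\|b\|\le C\Big(\|\hat U\|+\lambda\sum_{p\in A_T}w_p\Big).\tag{21}$$

Taking $\lambda$ small and using the upper bound in (16), we get $\inf_\lambda C_\kappa\le c_N+O_p(\kappa m)$. The lower bound in (16) now gives part 1.

Equation (8) follows from (17), (18) and $W'b=o_p(m)$. Equation (9) follows from (18), Lemma 4(3) and the identity $(\kappa-1)(\kappa^*-2)=2-\kappa$. □

*Proof of Theorem 3.* For $A\supseteq A_T$, let $R_A$ be $\Gamma_{AA}^{-1}$ padded with zeros. By (21) and Lemma 3, the unpenalized fit of $A$ has $b=R_AU+O_p(\rho\sqrt m)$. Put $D=R_{A\cup\{p\}}-R_A$. Then (18) gives
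$$\frac{C_\kappa(A)-C_\kappa(A\cup\{p\})}{\omega(\kappa-1)}=U'DU+2W'DU-\kappa^*m+O_p(\rho m).$$

The matrix $\Gamma^{1/2}D\Gamma^{1/2}$ is a projection of rank $m$, so $U'DU$ is a $\chi_m^2$ variable. Given $(X,U)$, the variable $W'DU$ is centered normal, with variance $\eta^2U'DU+O_p(\rho m)$ by (15). We may therefore write $W'DU=\eta\chi_m\zeta+O_p(\sqrt{\rho m})$, with $\zeta$ standard normal and independent of $(X,U)$. All error terms are $o_p(\sqrt m)$.

It suffices to argue along subsequences on which $\eta$ and $\kappa^*$ converge and $m$ is either constant or tends to infinity. If $m$ is constant, the limiting law is continuous, so (10) holds. The probability in (10) is then at least $\frac12\Pr(\chi_m^2>\kappa^*m)$, which is bounded away from zero.

If $m\to\infty$, then
$$\frac{\chi_m^2-m+2\eta\chi_m\zeta}{\sqrt{(2+4\eta^2)m}}$$
converges in distribution to $N(0,1)$, and the distribution functions converge uniformly. Again (10) holds, and it equals
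$$\Pr\Big(\zeta>\frac{\sqrt m}{(\kappa-1)\sqrt{2+4\eta^2}}\Big)+o(1).$$
Hence (10) tends to zero if and only if $\kappa=o(\sqrt m)$.

Taking $A=A_T$ shows that this condition is necessary for consistency. If it holds, each proper superset of $A_T$ is improved by deleting an irrelevant component, with probability tending to one. A set that omits a member of $A_T$ has $\|b\|^2\ge cN$, and loses to $A_T$ by (16). There are finitely many sets, so the condition is sufficient. □

*Proof of Theorem 4.* Let $F=\{p:w_p<\infty\}\supsetneq A_T$, and let $\lambda_1$ belong to a selected fit. By Theorem 2, this fit has $\|b\|=O_p(\sqrt m)$ and $\hat A\supseteq A_T$. By (20), $\lambda_1w_p=O_p(\sqrt m)$ on $A_T$.

Fix $\pi>0$. By (21) there is a constant $\Lambda$ such that, with probability at least $1-\pi$ for large $N$,
$$\|b\|\le\Lambda\sqrt m\qquad\text{and}\qquad\|\hat U-\hat\Gamma b\|\le\Lambda\sqrt m$$
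for all such $w$ and all $\lambda\le\lambda_1$. We work on this event. Suppose that the selected fit has $\hat A=A_T$. We construct a smaller $\lambda$ with a lower criterion value. Subscripts $T$ and $0$ on vectors and on $\Gamma$ refer to the blocks in $A_T$ and $A_0$.

**Choice of $\lambda$.** By Lemma 4(1), $\bar b_0(\lambda_1)=o_p(\sqrt m)$. At the other end, $\bar b(0)$ equals $\Gamma_{FF}^{-1}U_F$ on $F$. Its block for any $p\in F\cap A_0$ is centered normal with covariance at least $cI$. Thus $\|\bar b_0(0)\|\ge c_1\sqrt m$ for some constant $c_1\in(0,1)$, simultaneously for the finitely many possible $F$.

Fix $\varepsilon\in(0,c_1)$. By continuity there is $\lambda_2\in(0,\lambda_1)$ with $\|\bar b_0(\lambda_2)\|=\varepsilon\sqrt m$. The fit at $\lambda_2$ then has $\|b_0\|=\{\varepsilon+o_p(1)\}\sqrt m$.

**Claim 1:** $\mathrm{Loss}(\lambda_2)\le\mathrm{Loss}(\lambda_1)+C\varepsilon^2m+o_p(m)$.

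Let $q=(w_p\beta_p^\circ/\|\beta_p^\circ\|)_{p\in A_T}$. On $A_T$, the unit vectors along $\hat\beta_p$ and $\beta_p^\circ$ differ by $O(\sqrt{m/N})$. So (20) gives $(\Gamma b)_T=U_T-\lambda q+o_p(\sqrt m)$ for $\lambda\le\lambda_1$. We use the decomposition
$$b'\Gamma b=(\Gamma b)_T'\Gamma_{TT}^{-1}(\Gamma b)_T+b_0'\Gamma_{00\cdot T}b_0,\qquad\Gamma_{00\cdot T}=\Gamma_{00}-\Gamma_{0T}\Gamma_{TT}^{-1}\Gamma_{T0}.$$
The vector $\lambda q$ has norm $O(\sqrt m)$ and lies in a nonrandom space of dimension at most $P$. Hence $\lambda q'\Gamma_{TT}^{-1}U_T=O_p(\sqrt m)$, and
$$\mathrm{Loss}(\lambda)=U_T'\Gamma_{TT}^{-1}U_T+\lambda^2q'\Gamma_{TT}^{-1}q+b_0'\Gamma_{00\cdot T}b_0+o_p(m).$$
Since $\lambda_2<\lambda_1$, the claim follows.

**Claim 2:** $\mathrm{df}_\beta(\lambda_2)\ge\mathrm{df}_\beta(\lambda_1)+c_2\varepsilon m+o_p(m)$, where $c_2>0$ does not depend on $\varepsilon$.

We have $\mathrm{df}_\beta(\lambda_1)\le1+|A_T|m$. Choose a constant $c_0>0$ with $\Gamma\succeq c_0I$. At $\lambda_2$,
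$$\mathrm{tr}(R\Gamma)=|\hat A|m-\mathrm{tr}(RT)\ge m\sum_{p\in\hat A}\frac{c_0}{c_0+t_p}.$$
By (20), $t_p\le\Lambda\sqrt m/\|\hat\beta_p\|$. This bound tends to zero on $A_T$. It is at most $2\Lambda\sqrt P/\varepsilon$ for the largest block in $A_0$. Lemma 4(2) gives the claim.

Combining the claims with (9), we obtain
$$C_\kappa(\lambda_2)-C_\kappa(\lambda_1)\le\omega(\kappa-1)m\Big\{C\varepsilon^2-\frac{\kappa-2}{\kappa-1}\,c_2\varepsilon+o_p(1)\Big\}.$$
Since $\kappa\ge2+c$, a small fixed $\varepsilon$ makes the right side tend to $-\infty$ in probability. This contradicts the selection of $\lambda_1$. All error terms are uniform in $w$ and $\pi$ is arbitrary, so the first statement follows.

For the second, apply the first with $w_p=1$. The active set of $\tilde\beta$ then strictly contains $A_T$. For every $\nu$, the weights (5) are finite exactly on that set, so the first statement applies again. □

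*Proof of Corollary 3.* Now $\Gamma=\gamma I$ and $\|U_p\|^2=\gamma m+o_p(m)$. By (21) and Lemma 4, $\tilde\beta_p=U_p/\gamma+o_p(\sqrt m)$ on $A_0$, while $\|\tilde\beta_p\|\ge c\sqrt N$ on $A_T$.

For a local fit let $h_p=\gamma/(\gamma+t_p)$ on $\hat A$ and $h_p=0$ elsewhere. Then $b_p=h_p(U_p-z_p)/\gamma+o_p(\sqrt m)$ and $U'z=O_p(\sqrt m)$. Also $h_p=1+o_p(1)$ on $A_T$. By (9) and Lemma 4(2),
$$\frac{C_\kappa-c_N}{\omega(\kappa-1)m}=(\kappa^*-1)|A_T|+\frac{\|z\|^2}{\gamma m}+\sum_{p\in A_0}\{h_p^2-(2-\kappa^*)h_p\}+o_p(1).$$
Put $h^*=(1-\kappa^*/2)_+$. On $[0,1]$, each summand exceeds its value at $h^*$ by at least $(h_p-h^*)^2$.

Take $\nu=(mN)^{-1/4}$ and $\lambda=(1-h^*)m$. Then $w_p=0$ on $A_T$, so this fit has $z=0$, and $\|b\|=O_p(\sqrt m)$ by (21). On $A_0$ we have $\lambda w_p/\|U_p\|=1-h^*+o_p(1)$ and
$$\bar b_p(\lambda)=(1-\lambda w_p/\|U_p\|)_+\,U_p/\gamma.$$
By Lemma 4(1), this fit has $h_p=h^*+o_p(1)$ on $A_0$.

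The jointly selected fit has $\|b\|=O_p(\sqrt m)$ by Theorem 2, and its criterion value is at most $1/n$ larger. So it too has $h_p=h^*+o_p(1)$ on $A_0$. Thus $\hat\beta_p=h^*\tilde\beta_p+o_p(\sqrt m)$, and $\|\tilde\beta_p\|^2=m/\gamma+o_p(m)$. □

*Proof of Corollary 4.* Given the covariates, the subject means $\bar Y_i$ have variance $v_\circ=\psi_1^\circ+\psi_0^\circ/k\in[c,C]$. Passing to a subsequence, we may assume that $v_\circ$ converges. Form auxiliary data with two responses $\bar Y_i\pm\zeta_i$ per subject, where the $\zeta_i$ are i.i.d. $N(0,v_\circ/2)$ and independent of the data. These data have the same subject means. They follow the balanced model with variances $(v_\circ,v_\circ/2)$, and satisfy (A.1) and (A.2) for a suitable box.

For any fit to either data set, $\mathrm{RSS}$ lies between its values at the full least squares estimate and at $\beta=0$. Hence
$$v_\circ-o_p(1)\le\hat v:=\mathrm{RSS}/N\le v_\circ+\mathrm Ef(x_1)^2+o_p(1).$$
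So the constraints on $\psi$ are inactive in both problems, with probability tending to one. In both, the coefficient vector of a fit is then characterized as the minimizer of
$$\frac{\mathrm{RSS}(\beta)}{2\hat v}+\lambda\sum_pw_p\|\beta_p\|,\qquad\hat v=\frac{\mathrm{RSS}(\hat\beta)}N.$$
The two problems therefore have the same $\hat\beta$, $\mathrm{RSS}$ and $\mathrm{df}_\beta$. Use the same $\kappa$ in both. By (7), criterion differences in the auxiliary problem are those of the original problem times a common positive factor of order $k$. The tolerance $1/n$ becomes $O_p(1/N)$, which is negligible in the proofs above. All three results thus transfer.

In the auxiliary model, $B$ is a linear combination of $I$ and $K_1$, so it acts as a scalar on the column space of $Z_1$. Since $\tau(B)=0$, this scalar is zero. Hence $\eta=0$. □
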